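# Inferring hidden states in Langevin dynamics on sparse networks: Exact critical scaling and the role of localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the hidden nodes of a sparse linear stochastic network can be inferred when the ratio $\alpha$ of observed to hidden nodes is small. The hidden network is an Erdős–Rényi graph of any fixed mean degree $c>1$, with Gaussian couplings that are either antisymmetric or symmetric. Each observed node reads finitely many independently chosen hidden nodes. For antisymmetric couplings we prove an exact formula for the inference error in the critical regime, where $\alpha$ and the damping tend to zero at fixed ratio after the thermodynamic limit. At almost every frequency one of two things happens. If the modes are extended, the observations reduce the power spectrum of the nodes of the giant component by a common, explicit factor of mean-field form. Otherwise the modes are localized and the observations have no effect at leading order. For symmetric couplings the same theorem gives, at almost every damping, the spectrum of posterior relaxation rates of order $\alpha$ as $\alpha\to0$.

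## I. Introduction

A basic question in the design of an experiment on a large dynamical network is how many nodes must be recorded in order to reconstruct the others. Bravi, Opper and Sollich [1] answered it for linear Langevin dynamics with fully connected Gaussian couplings, where the posterior power spectrum obeys an algebraic equation. Bravi and Sollich [2] extracted from this equation the scaling laws that hold when observations are few and the dynamics is close to marginal stability. The networks that motivate these studies are sparse, however, and Ref. [1] leaves the case of finite mean degree open.

Work on sparse networks has addressed structural observability [3] and the conditioning of observability Gramians [4,5]. The cavity method gives distributional equations, usually solved numerically, for spectra [6] and for static regression on graphs [7]. To our knowledge, no exact scaling law for the dynamical inference error is known at finite mean degree. One obstacle is that a sparse network can have both extended and Anderson localized modes.

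We show that this distinction controls the inference error. Take antisymmetric Gaussian couplings on an Erdős–Rényi graph, damping $\lambda$, and $\alpha=a\lambda$ randomly attached observed nodes per hidden node. We prove that, as the network size diverges and then $\lambda\to0$, the ratio of posterior to prior variance tends to

$$
\mathcal F(a)=1-\int\rho(E)\,dE+\int\left[\sqrt{\rho(E)^2+\Big(\frac{ap}{2\pi}\Big)^2}-\frac{ap}{2\pi}\right]dE. \tag{1}
$$

Here $\rho$ is the density of *extended* states only, and $p$ is the probability that an observed node reads the giant component. The formula holds for every mean degree $c>1$, with no assumption on the spectrum. All details of the observations drop out except $p$.

The proof adds observations one at a time while removing an artificial damping. Such flows appear in the theory of linear learning [8] and of random matrices [9]. The difficulty here is that the local variances do not self-average. We close the flow using a form of quantum ergodicity, a property established for graphs of bounded degree, under moment conditions on the Green's function, by Anantharaman and Sabri [10]. We prove the version that our graphs require.

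Section II defines the model and Sec. III presents the results. Section IV derives the scaling law from spectral properties of the limiting tree, which are proved in the appendices. Section V discusses implications and limitations.

## II. Model and general expression for the posterior power spectrum

As in Ref. [1], $N$ hidden variables and $\lfloor\alpha N\rfloor$ observed variables evolve according to

$$
\partial_t x^{\rm b}=K^{\rm bs}x^{\rm s}+(-\lambda+J)x^{\rm b}+\xi^{\rm b},\qquad
\partial_t x^{\rm s}=K^{\rm ss}x^{\rm s}+K^{\rm sb}x^{\rm b}+\xi^{\rm s}.
$$

The white noises are independent and isotropic, with variances $\sigma_{\rm b}^2$ and $\sigma_{\rm s}^2$. Each pair $i<j$ of hidden nodes is linked independently with probability $c/N$, where $c>1$. On the links, the $J_{ij}$ are independent $\mathcal N(0,1/c)$ variables and $J_{ji}=\eta J_{ij}$, with $\eta=\pm1$. We denote the giant component by $\mathcal G$.

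We call the observed nodes *sensors*. The rows $v_a^T$ of $(\sigma_{\rm b}/\sigma_{\rm s})K^{\rm sb}$ are, given $J$, independent copies of

$$
v=\sum_{l=1}^n k_l\,e_{i_l}.
$$

The variables in this sum are independent and distributed as follows.

- The number $n$ has any fixed law with finite positive mean.
- The $k_l$ are centred Gaussians of fixed positive variance.
- Each $i_l$ equals $i$ with probability proportional to $w_i$. Here $w_i$ is a continuous function of the neighbourhood of $i$ of some fixed radius, with edge weights $|J|$, and is bounded between two positive constants.

Thus $n=1$ describes single-node probes. A Poisson $n$ with $w\equiv1$ describes random nodes observed within one sparse network, and a nonconstant $w$ allows one to favour, say, well connected nodes. Let $p>0$ be the limiting probability that some $i_l$ lies in $\mathcal G$.

Define the Hermitian matrix $H=J$ for $\eta=1$, and $H=-iJ$ for $\eta=-1$. With $W=\sum_av_av_a^T$ and $\epsilon>0$, set

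$$
R(E,\epsilon)=\big[(H-E)^2+\epsilon^2+W\big]^{-1},\qquad
A=\epsilon\big[(H-E)^2+\epsilon^2\big]^{-1}.
$$

The Gaussian path weight [1] gives the stationary posterior power spectrum as $\sigma_{\rm b}^2[(i\omega+\lambda-J)^*(i\omega+\lambda-J)+W]^{-1}$. This equals $\sigma_{\rm b}^2R(\omega,\lambda)$ for $\eta=-1$ and $\sigma_{\rm b}^2R(\lambda,|\omega|)$ for $\eta=1$. Without observations $\epsilon R=A$.

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. For fixed $\alpha$ and $E$, the eigenvalue distribution of $(H-E)^2+W$ converges in probability to a deterministic limit. Indeed, removing nodes and sensors of large degree or weight is a change of small relative rank, after which the moments are averages of bounded local functions.

Deleting $m$ sensors increases $R$ by a positive matrix of rank at most $m$ and norm at most $\epsilon^{-2}$. The resulting $R'$ therefore satisfies

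$$
\frac1N\sum_i|\epsilon R'_{ii}-\epsilon R_{ii}|\le\frac m{N\epsilon}. \tag{2}
$$

So $\alpha\propto\epsilon$ is the first scale on which observations can matter.

## III. Thermodynamic limit and critical scaling

### A. Hidden couplings: the limiting tree

Seen from a uniformly chosen node, the hidden network converges to a Galton–Watson tree $T$ with root $o$, Poisson$(c)$ offspring and independent $\mathcal N(0,1/c)$ weights. Membership of $\mathcal G$ becomes the event that $T$ is infinite, whose indicator we write $1_\infty$. On a tree the two choices of $H$ differ by a diagonal unitary, so we take $H$ real.

We use three standard facts [11,12].

1. On $T$, the operator $H$ is almost surely essentially self-adjoint on finitely supported vectors.
2. Local convergence therefore implies $\ell^2$ convergence of the columns of $G=(H-z)^{-1}$, up to phases, for fixed $z=E+i\epsilon$. The node averages used below thus converge to expectations on $T$.
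3. The mass transport principle $\mathbb E\sum_xF(T,o,x)=\mathbb E\sum_xF(T,x,o)$ holds for nonnegative isomorphism-invariant $F$.

Note that $A=\operatorname{Im}G$. On $T$ we put $h_x^\epsilon=A_{xx}$ and $h_x=\lim_{\epsilon\to0}h_x^\epsilon$, and define

$$
\rho(E)=\mathbb E\,h_o/\pi .
$$

This is the mean density of the absolutely continuous part of the spectral measure $\mu_o$ at the root. It differs from the ordinary density of states $\bar\rho(E)=\lim_{\epsilon\to0}\mathbb Eh_o^\epsilon/\pi$, in which the average is taken before the limit.

### B. Posterior power spectrum

Our central result holds node by node.

**Theorem 1.** *Let $c>1$ and $\eta=\pm1$. For Lebesgue-almost every $E$ and every $a>0$, taking $\alpha=a\epsilon$ gives*

$$
\lim_{\epsilon\to0}\limsup_{N\to\infty}\frac1N\sum_i\mathbb E\,\big|\epsilon R_{ii}-f_iA_{ii}\big|=0 .
$$

*Here $f_i=1$ if $\rho(E)=0$ or $i\notin\mathcal G$. Otherwise $f_i=f(E)$, the root in $(0,1)$ of*

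$$
\pi\rho(E)\,(1-f^2)=ap\,f. \tag{3}
$$

The prior spectra $A_{ii}$ fluctuate from node to node, but the fraction left unexplained is the same throughout $\mathcal G$.

For comparison, take the general-symmetry equation of Ref. [1] at $\eta=-1$ and unit coupling strength. Substituting $\alpha=a\lambda$ and $\tilde C=\sigma_{\rm b}^2u/\lambda$, and letting $\lambda\to0$, gives $u^2+au=1-\omega^2/4$. This is (3) with $u=\pi\rho f$, $p=1$ and $\rho$ the semicircle density. The mean-field equation therefore survives at finite degree exactly where the states are extended.

### C. Antisymmetric hidden-hidden couplings: inference error

For $\eta=-1$ the hidden network is a system of damped oscillators, stable for all $\lambda>0$. Its inference error is

$$
C(\alpha,\lambda)=\lim_{N\to\infty}\frac{\sigma_{\rm b}^2}{2\pi}\int\mathbb E\operatorname{tr}R(\omega,\lambda)\,d\omega,
\qquad C(0,\lambda)=\frac{\sigma_{\rm b}^2}{2\lambda}.
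$$

**Theorem 2.** *For $\eta=-1$, $c>1$ and $a>0$, the ratio $C(a\lambda,\lambda)/C(0,\lambda)$ converges as $\lambda\to0$ to the function $\mathcal F(a)$ in (1).*

*Proof.* The ratio is $1-\pi^{-1}\int\Delta\,dE$, where $\Delta=\lim_N\mathbb E\operatorname{tr}(A-\epsilon R)$ and $\epsilon=\lambda$. By Theorem 1 and property (E1) below, $\Delta\to\pi\rho(1-f)$ almost everywhere, with limit zero where $\rho=0$.

By (2), $0\le\Delta\le a$. Since $\mathbb E\operatorname{tr}H^2\le1$, we also have

$$
\int_{|E|>K}\mathbb E\operatorname{tr}A\,dE\le4\pi/K^2+4\lambda/K .
$$

Both limits may therefore be taken under the integral. Solving (3) gives (1). ∎

As $a\to\infty$ the error reaches the plateau $1-\int\rho$. The set $\{\rho>0\}$ is essentially bounded by Theorem 4, so for small $a$

$$
\mathcal F(a)=1-\frac{ap}{2\pi}\,\big|\{\rho>0\}\big|+o(a).
$$

The initial slope of the error thus measures the total width of the extended band.

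### D. Symmetric hidden-hidden couplings: relaxation rates

For $\eta=1$ the posterior drift found in Ref. [1] is $-M^{1/2}$, with $M=(J-\lambda)^2+W$. The sparse $J$ has unbounded limiting spectrum, so the isolated hidden network has unstable modes at every $\lambda$. We therefore take this expression as the definition of the posterior drift. Let $\nu_\alpha$ be the limiting distribution of the relaxation rates, that is, of the eigenvalues of $M^{1/2}$.

**Theorem 3.** *Let $\eta=1$ and $c>1$. For almost every $\lambda$ and every $x>0$,*

$$
\lim_{\alpha\to0}\frac{\nu_\alpha([0,\alpha x])}{\alpha}
=2(\bar\rho-\rho)\,x+2\rho\int_0^x\sqrt{\big(1-x_0^2/y^2\big)_+}\,dy .
$$

*Here $\rho$ and $\bar\rho$ are evaluated at $\lambda$, and $x_0=p/(2\pi\rho)$. The last term is absent if $\rho=0$.*

*Proof.* Put $\tilde\nu_\alpha(B)=\nu_\alpha(\alpha B)/\alpha$. Theorem 1 with $\epsilon=u\alpha$, together with (E1), gives for all $u>0$

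$$
\int\frac{u\,\tilde\nu_\alpha(dy)}{y^2+u^2}\to\pi(\bar\rho-\rho)+\frac{\pi\rho}{u}\Big(\sqrt{u^2+x_0^2}-x_0\Big).
$$

The substitution $t^2=y^2-x_0^2$ shows that the claimed limit has the same transform. The functions $(1+y^2)/(u^2+y^2)$ determine finite measures on $[0,\infty]$. Hence $\tilde\nu_\alpha(dy)/(1+y^2)$ converges weakly, and its limit has no atoms. ∎

Extended modes thus acquire a gap $\alpha p/(2\pi\rho)$ in the rescaled density. The density of the remaining slow modes is unchanged.

### E. Large connectivity and high frequencies

Both cases of Theorem 1 occur. At high frequencies, moreover, even polynomially more sensors leave a positive fraction of the power of the giant component unexplained.

**Theorem 4.** *(a) As $c\to\infty$, $\int\rho\to1$.*

*(b) For each $c>1$, $\rho$ vanishes almost everywhere outside a bounded interval. For each $\gamma>0$ there is also an $E_\gamma$ such that, if $|E|>E_\gamma$ and $\alpha=\epsilon^\gamma$, then*

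$$
\liminf_{\epsilon\to0}\liminf_{N\to\infty}
\frac{\mathbb E\sum_{i\in\mathcal G}\epsilon R_{ii}}{\mathbb E\sum_{i\in\mathcal G}A_{ii}}>0 .
$$

The proof is in Appendix C. Part (a) is the Gaussian-weight analogue of a theorem of Arras and Bordenave [13]. Part (b) uses the fractional moment method [14].

## IV. Derivation of the scaling law

### A. Spectral input

**Proposition 5.** *For almost every $E$ the following holds on $T$. If $\rho(E)=0$, then almost surely*

$$
\int(u-E)^{-2}\mu_o(du)<\infty. \tag{L}
$$

*If $\rho(E)>0$, then as $\epsilon\to0$:*

**(E1)** *$h_o>0$ almost surely on infinite trees, and $1_\infty h_o^\epsilon\to h_o$ in $L^1$.*

**(E2)** *Let $q^\epsilon$ be uniformly bounded real functions of the rooted tree that converge in probability to $q$, with $\mathbb E[q_oh_o]=0$. Then $\epsilon\,\mathbb E\,1_\infty\sum_xq_o^\epsilon q_x^\epsilon A_{ox}^2\to0$.*

**(E3)** *$\epsilon\,\mathbb E\,1_\infty\sum_xA_{ox}^4/(h_o^\epsilon h_x^\epsilon)\to0$.*

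Condition (L) is the Simon–Wolff localization criterion [15], and (E2) is our form of quantum ergodicity. The proposition is proved in Appendices A and B.

We now prove Theorem 1. In this section $o(1)$ refers to $N\to\infty$ followed by $\epsilon\to0$.

### B. Localized frequencies

Suppose $\rho(E)=0$. Let $V$ have columns $v_a$, and put $Y=V^TA^2V\preceq V^TAV/\epsilon$. The Woodbury identity and the concavity of $t/(1+t)$ give

$$
\epsilon\operatorname{Tr}(A-\epsilon R)=\operatorname{Tr}\big[(1+V^TAV/\epsilon)^{-1}Y\big]
\le\operatorname{Tr}\big[(1+Y)^{-1}Y\big]\le\sum_a\min(1,Y_{aa}).
$$

Hence $\mathbb E\operatorname{tr}(A-\epsilon R)\le a\,\mathbb E\min(1,\|Av\|^2)$. By (L) and dominated convergence,

$$
\|Ae_o\|^2=\int\frac{\epsilon^2\,\mu_o(du)}{[(u-E)^2+\epsilon^2]^2}\to0 .
$$

Since $\|Av\|\le\sum_l|k_l|\,\|Ae_{i_l}\|$, the bound is $o(1)$. As $A_{ii}\ge\epsilon R_{ii}$ for all $i$, Theorem 1 follows in this case.

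### C. Extended frequencies

Suppose now that $\rho(E)>0$.

#### 1. Decoupling the small components

Call a sensor *tame* if $\|v\|\le L$ and the small components that it reads satisfy three conditions. They contain at most $L$ nodes in total, no other sensor reads them, and $\|A/\epsilon\|\le L$ on them.

A finite Gaussian tree almost surely has no eigenvalue at a given $E\ne0$. A component of bounded size is read by a second sensor with probability $O(\alpha)$. The fraction of sensors that are not tame therefore vanishes as $N\to\infty$, $\epsilon\to0$ and $L\to\infty$. By (2) we may delete them.

On unread small components, $\epsilon R=A$. On the other small components, $0\le\epsilon R_{ii}\le A_{ii}\le\epsilon L$. This proves the claim outside $\mathcal G$.

Split $v_a=v_a'+v_a''$ into its parts on and off $\mathcal G$. Taking the Schur complement onto $\mathcal G$ replaces $W$ by $\sum_a\kappa_av_a'v_a'^T$, where

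$$
\kappa_a=\big(1+v_a''^TAv_a''/\epsilon\big)^{-1}\in\big[(1+L^3)^{-1},1\big].
$$

This block of $R$ lies between the two matrices obtained by setting all $\kappa_a$ equal to one endpoint of the interval. A constant $\kappa_a$ only changes the variance of the $k_l$, which does not enter (3). We can then restore the deleted sensors, again by (2).

It thus suffices to prove the theorem with all matrices and sensors restricted to $\mathcal G$. We keep the normalization $1/N$, and write $h_i^\epsilon=A_{ii}$ on $\mathcal G$ and $h_i^\epsilon=0$ elsewhere.

#### 2. An interpolating flow

For each sensor put $y=\sum_lk_l^2h_{i_l}^\epsilon$. Fix a new cutoff $L$ and retain the sensor with probability $\chi$, a continuous function of the $k_l^2$ and $h_{i_l}^\epsilon$ for each $n$. We take $\chi=1$ when $n$, $1/y$ and all $k_l^2,h_{i_l}^\epsilon$ are at most $L/2$, and $\chi=0$ when one of them exceeds $L$.

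By (E1), $\mathbb E\chi=p_L+o(1)$, where $p_L\to p$ as $L\to\infty$. By (2), it suffices to treat the retained sensors, with $f$ defined by (3) using $p_L$. For the same reason, we may let the sensors arrive as a Poisson process of rate $a\epsilon N$ during an auxiliary time $s\in[0,1]$.

Let $W_s$ be the contribution of those retained up to time $s$, and define

$$
U_s=\epsilon\Big[(H-E)^2+\epsilon^2+(1-s)(f^{-2}-1)\epsilon^2+W_s\Big]^{-1}.
$$

Then $0\preceq U_s\preceq A\preceq1/\epsilon$, and $U_1$ is the matrix we want. Put

$$
e(s)=\frac1N\,\mathbb E\sum_{i\in\mathcal G}\big|(U_s)_{ii}-fh_i^\epsilon\big| .
$$

Since $(U_0)_{ii}=fh_i^{\epsilon/f}$, property (E1) gives $e(0)=o(1)$. We must show that $e(1)=o(1)$.

Between arrivals, $\partial_sU=(f^{-2}-1)\epsilon U^2$. At a retained arrival, $U$ jumps by

$$
-\frac{Uvv^TU}{\epsilon+v^TUv}.
$$

Replace this denominator by $fy$, collect the resulting errors in $D_s$, and compensate the modified jumps. This gives

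$$
U_s=U_0+\epsilon\int_0^sU_r\,q\,U_r\,dr+\mathcal M_s+D_s, \tag{4}
$$

where $\mathcal M$ is a martingale given $J$, and

$$
q=f^{-2}-1-\frac af\,\phi,\qquad\phi=N\,\mathbb E_v\big[\chi\,vv^T/y\big].
$$

Here $\mathbb E_v$ averages over one sensor. We bound the three terms in (4), writing $K_L$ for constants independent of $N$ and $\epsilon$.

#### 3. The drift

The signs of the $k_l$ are independent and symmetric, so $\phi$ is diagonal. Its entries have the form $\phi_i=w_i\Phi(h_i^\epsilon)$. The function $\Phi$ is an average of bounded, uniformly continuous functions over the other nodes of the sensor. It therefore converges uniformly in probability as $N\to\infty$, and its limit converges uniformly as $\epsilon\to0$.

By construction $N^{-1}\sum_i\phi_ih_i^\epsilon=\mathbb E_v\chi$. The limiting observable thus satisfies

$$
\mathbb E[q_oh_o]=\pi\rho\,(f^{-2}-1)-ap_L/f=0 .
$$

This is where (3) is used. Property (E2) now gives $\epsilon\,\mathbb E\operatorname{tr}(AqAq)=o(1)$.

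Write $U=A^{1/2}XA^{1/2}$ with $\|X\|\le1$. Hölder's inequality for Schatten norms and $\|A\|\le1/\epsilon$ give

$$
\epsilon\operatorname{tr}|UqU|\le(\operatorname{tr}A)^{1/2}\,\big(\epsilon\operatorname{tr}AqAq\big)^{1/2}.
$$

By Cauchy–Schwarz and (E1), the drift contributes $o(1)$ to $e(s)$, uniformly in $s$.

#### 4. The martingale

Take $L'\ge L$ and let $I=\{i\in\mathcal G:h_i^\epsilon\le L'\}$. Every retained sensor is supported on $I$. The variance formula for compensated Poisson integrals gives

$$
\frac1N\,\mathbb E\sum_{i\in I}|(\mathcal M_s)_{ii}|^2\le\frac{K_L\epsilon}N\int_0^1\mathbb E\sum_{i,j\in I}|(U_r)_{ij}|^4\,dr. \tag{5}
$$

By the Schur product theorem, the entrywise products obey $0\preceq U\circ\bar U\preceq A\circ\bar A$. Restricting to $I$ and comparing Frobenius norms yields

$$
\sum_{i,j\in I}|U_{ij}|^4\le\sum_{i,j\in I}|A_{ij}|^4\le L'^2\sum_{i,j\in\mathcal G}\frac{|A_{ij}|^4}{h_i^\epsilon h_j^\epsilon}.
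$$

So (5) is $o(1)$ by (E3). For $i\notin I$ we use only $|U_{ii}-fh_i^\epsilon|\le h_i^\epsilon$.

#### 5. Closing the estimate

Since $v^TU^2v\le v^TUv/\epsilon$, one replacement error has trace norm

$$
v^TU^2v\,\Big|\frac1{\epsilon+v^TUv}-\frac1{fy}\Big|\le\frac{\epsilon+|v^TUv-fy|}{\epsilon fy}.
$$

Moreover,

$$
v^TUv-fy=\sum_lk_l^2\big(U_{i_li_l}-fh_{i_l}^\epsilon\big)+\sum_{l\ne m}k_lk_mU_{i_li_m}.
$$

For $l\neq m$ the entry $U_{i_li_m}$ has mean square $O(N^{-1}\epsilon^{-2})$. Multiplying by the arrival rate and using the cutoffs, we obtain $\mathbb E\operatorname{tr}|D_s|\le o(1)+K_L\int_0^se(r)\,dr$. Altogether,

$$
e(s)\le o(1)+\mathbb E[h_o;\,h_o\ge L']+K_L\int_0^se(r)\,dr,
$$

with $K_L$ independent of $L'$. Gronwall's inequality, followed by $L'\to\infty$, gives $e(1)=o(1)$. Letting $L\to\infty$ completes the proof of Theorem 1. ∎

## V. Discussion and Conclusions

We have obtained the critical inference error of a sparse antisymmetric Gaussian network and the slow posterior relaxation spectrum of a symmetric one. In both cases, the fully connected theory of Ref. [1] applies once its density of states is replaced by the density of extended states. Localized modes keep their prior variance on this scale. In particular, inserting the ordinary sparse density of states into the mean-field formula gives the wrong answer.

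For experiment design, a sensor density that is a large multiple of the damping resolves most of the variance in extended modes. Stronger coupling, larger fan-in and placement biased by a fixed local score help only by increasing $p$. No sensor density that vanishes as a power of the damping resolves all high frequencies.

Our results concern $\eta=\pm1$, independent sensors and the limit $\alpha\to0$. We have not located the mobility edges, and for $c$ near one the extended band may be empty. Natural next questions are the case $|\eta|<1$, the exact sensor density needed at a given localized frequency, and whether a globally optimized placement can improve on (1).

## Appendix A: Cavity relations and extended frequencies

### 1. Preliminaries

For neighbours $x\sim y$, let $T_{xy}$ be the component of $y$ after the edge is cut, rooted at $y$. Let $\Gamma_{xy}$ be its Green's function at the root. The resolvent identity gives

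$$
-\frac1{G_{xx}}=z+\sum_{y\sim x}J_{xy}^2\Gamma_{xy},\qquad
G_{yy}=\frac{\Gamma_{xy}}{1-J_{xy}^2\Gamma_{xy}\Gamma_{yx}}, \tag{A1}
$$

$$
G_{xv}=-J_{xy}G_{xx}G^{T_{xy}}_{yv}=-J_{xy}\Gamma_{yx}G_{yv}\qquad(v\in T_{xy}). \tag{A2}
$$

The branches at the root form a Poisson process, so Mecke's formula reads

$$
\mathbb E\sum_{y\sim o}F(T_{yo},J_{oy},T_{oy})=c\,\mathbb EF(T',J,T''), \tag{A3}
$$

with independent copies $T',T''$ of $T$ and an independent weight $J$. With mass transport, this shows that an almost sure property of $T$ holds for all $T_{xy}$ simultaneously.

Since $A=\epsilon GG^*$, the weights $P_x(v)=\epsilon|G_{xv}|^2/h_x^\epsilon$ form a probability measure. By (A1) and (A2),

$$
P_x(T_{xy})=\beta_{xy}:=\frac{b_{xy}}{\epsilon+\sum_{v\sim x}b_{xv}},\qquad b_{xy}=J_{xy}^2\operatorname{Im}\Gamma_{xy}.
$$

Conditioned on $T_{xy}$, the measure $P_x$ is the corresponding root measure of that tree.

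We fix $E\ne0$ such that $G_{oo}(E+i0)$ is almost surely finite and nonzero, and

$$
\liminf_{t\to\infty}\,t\,\mathbb P\big(|G_{oo}(E+i0)|>t\big)<\infty. \tag{A4}
$$

Almost every $E$ qualifies. The first condition is the standard boundary theorem for Stieltjes transforms. The second follows by Fatou's lemma from their weak-type bound $|\{E:|G_{oo}(E+i0)|>t\}|\le K/t$ [16].

On finite trees $h_o=0$. By (A1), $h_o>0$ exactly when some branch has the same property, so its probability solves $\theta=1-e^{-c\theta}$. It is therefore either zero or the survival probability. For the rest of this appendix $\rho(E)>0$, so that $h_o>0$ exactly on infinite trees.

### 2. Proof of (E1)

Given root degree $m\ge1$, the variable $t=\sum_yJ_{oy}^2$ is independent of the ratios $J_{oy}^2/t$ and has density at most $Km/t$. Conditioning on everything except $t$, we have

$$
G_{oo}=-1/(z+t\zeta),\qquad\operatorname{Im}\zeta\ge0. \tag{A5}
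$$

Outside the interval $|z|/2\le t|\zeta|\le2|z|$ we have $|G_{oo}|\le2/|z|$. On this interval the density is at most $2Km|\zeta|/|z|$. Also $|\int G_{oo}\,dt|\le K/|\zeta|$ there, because at both endpoints $z+t\zeta$ lies in the upper half-plane and has modulus between $|z|/2$ and $3|z|$. Hence, for every $E\ne0$,

$$
\mathbb E_t\,h_o^\epsilon\le K'm/|E|. \tag{A6}
$$

On infinite trees $\operatorname{Im}\zeta(E+i0)>0$, so $G_{oo}$ is bounded uniformly in $t\ge0$ and small $\epsilon$. Thus $\mathbb E_th_o^\epsilon\to\mathbb E_th_o$. By (A6) and dominated convergence, $\mathbb E1_\infty h_o^\epsilon\to\mathbb Eh_o<\infty$. Scheffé's lemma gives (E1).

Note also that on infinite trees $P_o(B)\to0$ for each finite set $B$.

### 3. A Liouville property

**Lemma 6.** *Let $g$ be a bounded real function of infinite rooted trees. If $g(T)\le\sum_y\beta_{oy}g(T_{oy})$ almost surely at $\epsilon=0$, then $g$ is almost surely constant.*

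*Proof.* Finite branches have weight zero. For distinct neighbours $y,v$ of $o$, set $t_{yv}=|G_{oo}|^2b_{oy}b_{ov}$. Their sum is at most one. By (A1),

$$
I_{oy}:=\sum_{v\ne y}t_{yv}=\frac{J_{oy}^2\operatorname{Im}\Gamma_{oy}\operatorname{Im}\Gamma_{yo}}{|1-J_{oy}^2\Gamma_{oy}\Gamma_{yo}|^2}=I_{yo}.
$$

Apply the hypothesis to each $T_{yo}$ and use Jensen's inequality:

$$
\mathbb E\sum_yI_{oy}e^{g(T_{yo})}\le\mathbb E\sum_{y\ne v}t_{yv}e^{g(T_{ov})}=\mathbb E\sum_vI_{ov}e^{g(T_{ov})}.
$$

The two ends are equal by mass transport. By strict convexity, $g$ takes the same value on all infinite branches whenever there are at least three. These branches are independent and identically distributed, so $g$ is constant. ∎

### 4. Proof of (E2)

Let $Q_\epsilon(q)$ be the quadratic form in (E2). Since $\epsilon\sum_xA_{ox}^2\le h_o^\epsilon$, mass transport gives

$$
|Q_\epsilon(q)-Q_\epsilon(q')|\le(\|q\|_\infty+\|q'\|_\infty)\,\mathbb E\big[1_\infty|q_o-q_o'|h_o^\epsilon\big].
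$$

By (E1), we may therefore assume that $q$ is independent of $\epsilon$, depends on a ball of fixed radius and has $\mathbb E[q_oh_o]=0$.

For $k=0,2$ define, on infinite trees,

$$
g_k^\epsilon(T)=\sum_xP_o(x)\,q_x\,\big(G_{ox}/|G_{ox}|\big)^k .
$$

Since $2A_{ox}^2=|G_{ox}|^2-\operatorname{Re}G_{ox}^2$, we have

$$
2Q_\epsilon(q)=\mathbb E\big[1_\infty h_o^\epsilon q_o(g_0^\epsilon-\operatorname{Re}g_2^\epsilon)\big].
$$

It suffices to show that every weak-* limit point $g_k$ of $g_k^\epsilon$ in $L^\infty$ is zero.

Split the sum over the branches using (A2). Cutting an edge at $o$ changes $q_x$ only in a fixed ball, whose mass tends to zero. The coefficients converge almost surely and boundedly. Weak convergence passes to each branch by conditioning on that branch. Thus, at $\epsilon=0$,

$$
g_k(T)=\big(G_{oo}/|G_{oo}|\big)^k\sum_y\beta_{oy}\,g_k(T_{oy}). \tag{A7}
$$

By Lemma 6, $g_0$ is constant. Mass transport gives $\mathbb E[1_\infty h_o^\epsilon g_0^\epsilon]=\mathbb E[1_\infty h_o^\epsilon q_o]\to0$, so $g_0=0$.

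Lemma 6 also makes $|g_2|$ constant. If this constant were positive, equality in the triangle inequality would force $g_2$ to agree on independent infinite branches, and hence to be constant. Then (A7) would make $G_{oo}$ real, contradicting $h_o>0$. So $g_2=0$.

### 5. Proof of (E3)

Let $m_r^\epsilon(x)$ be the largest $P_x$-mass of a subtree consisting of a vertex at distance $r$ from $x$ and everything beyond it. If $o$ and $x$ are at distance at least $2r$, split the tree at an edge in the middle of their path. Cauchy–Schwarz on the two parts gives

$$
\frac{|A_{ox}|}{\sqrt{h_o^\epsilon h_x^\epsilon}}\le\sum_v\sqrt{P_o(v)P_x(v)}\le\sqrt{m_r^\epsilon(o)}+\sqrt{m_r^\epsilon(x)}.
$$

The contribution of closer $x$ to (E3) is bounded by $h_o^\epsilon$ and tends to zero almost surely, so it vanishes by (E1). By mass transport, the upper limit in (E3) is at most $4\,\mathbb E[h_om_r^0(o)]$.

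As $r\to\infty$, $m_r^0(o)$ decreases to a function satisfying $m(T)=\max_y\beta_{oy}m(T_{oy})$. By Lemma 6 it is constant. The constant is zero because $\max_y\beta_{oy}<1$ when there are two infinite branches. This proves (E3).

## Appendix B: Localized frequencies

We prove (L) by combining resonances, as in Aizenman and Warzel [17], with the trifurcation count of Burton and Keane [18].

Suppose $\rho(E)=0$, so that all boundary values are real. The integral in (L) is $S=\lim h_o^\epsilon/\epsilon$. It is finite on finite trees and satisfies

$$
S=G_{oo}^2\Big(1+\sum_yJ_{oy}^2S(T_{oy})\Big).
$$

As before, if (L) fails then $S=\infty$ on almost every infinite tree. Assume this. On those trees we then also have

$$
\sum_xG_{ox}(E+i0)^2=\infty. \tag{B1}
$$

Otherwise $\varphi=G(E+i0)e_o$ would be an $\ell^2$ solution of $(H-E)\varphi=e_o$. Essential self-adjointness would put $\varphi$ in the domain of $H$ and give $S\le\|\varphi\|^2$.

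**1. Comparable branches.** Condition on $T$ being infinite, and let $m_\epsilon$ be a median of $h_o^\epsilon$. Then $m_\epsilon/\epsilon\to\infty$. By (A1),

$$
h_o^\epsilon\ge\Big(|G_{oo}|^2\min_yJ_{oy}^2\Big)\max_y\operatorname{Im}\Gamma_{oy}.
$$

There is always one infinite branch, and with positive probability there are two. Hence the maximum is below $m_\epsilon$ with probability at most $\tfrac12-2c_1$, for some $c_1>0$. The prefactor has a positive limit. For some $\delta>0$ and all small $\epsilon$, it follows that $\mathbb P(\delta m_\epsilon\le h_o^\epsilon\le m_\epsilon)\ge c_1$.

Now drop the conditioning. Let $\mathcal A_\epsilon$ be the event that the root has exactly three branches, all infinite, each with $1\le J_{oy}^2\le2$ and $\delta m_\epsilon\le\operatorname{Im}\Gamma_{oy}\le m_\epsilon$. Then $\mathbb P(\mathcal A_\epsilon)\ge c_2>0$ for small $\epsilon$.

**2. Mass sent.** Call $v$ a *fork* if three of its branches have $P_v$-mass at least $\delta/7$. Let $x$ send unit mass to each fork $v$ with $P_v\le2P_x$, provided that $|G_{xx}(E+i0)|>t$.

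Each recipient has three branches of $P_x$-mass at least $\delta/14$. Any $j\ge1$ recipients yield at least $j+2$ disjoint such branches, namely those leaving the subtree that they span. So $x$ sends at most $14/\delta$. By (A4), along a sequence $t\to\infty$ the expected mass sent is $O(1/t)$, uniformly in $\epsilon$.

**3. Mass received.** Take an infinite Galton–Watson tree $T'$, with Green's function $G'$. Attach a path $o,y,y'$ with independent Gaussian weights $J,J'$. At $\epsilon=0$ we have $\Gamma_{oy}=E/(J'^2-E^2)$, which can take either sign. Given $T'$, the variable

$$
\xi=1-J^2\Gamma_{oy}G'_{oo}
$$

therefore has a density bounded below near zero by some $d(T')>0$. For $x\in T'$, the rank-one perturbation formula gives

$$
G_{xx}=G'_{xx}+\frac{1-\xi}{\xi}\,\frac{(G'_{ox})^2}{G'_{oo}}. \tag{B2}
$$

Let $v$ be a child of $u$ in $T'$. By (B2), $G_{vv}$ diverges as $\xi\to0$, while $\Gamma_{uv}$ stays fixed. So (A1) forces $J_{uv}^2\Gamma_{uv}\Gamma_{vu}\to1$.

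By (A2), the function $x\mapsto|G_{ux}/G_{vx}|$ takes at most two values, whose ratio is $|J_{uv}^2\Gamma_{uv}\Gamma_{vu}|$. Hence $P_u/P_v$ is uniformly close to one. Applying this along a path shows that, for each fixed $x\in T'$, we have $P_o\le2P_x$ once $|\xi|$ and then $\epsilon$ are small.

Define

$$
Z_{t,\epsilon}(T')=\mathbb E_{J,J'}\Big[1_{\{\epsilon+b_{oy}\le m_\epsilon\}}\,\#\{x\in T':|G_{xx}(E+i0)|>t,\ P_o\le2P_x\}\Big].
$$

The indicator tends to one because $b_{oy}=O(\epsilon)$. Fatou's lemma, (B2) and (B1) give, for almost every infinite $T'$,

$$
\liminf_{t\to\infty}\liminf_{\epsilon\to0}\,tZ_{t,\epsilon}\ge\frac{2d(T')}{|G'_{oo}|}\sum_x(G'_{ox})^2=\infty .
$$

Fix $K$. For all large $t$ and then small $\epsilon$, the event $\mathcal A_\epsilon\cap\{tZ_{t,\epsilon}\ge K\}$ thus has probability at least $c_2/2$.

If $T'\in\mathcal A_\epsilon$ and $\epsilon+b_{oy}\le m_\epsilon$, then $o$ is a fork of the enlarged tree, and the added path is its only finite branch. By (A3), the expected mass received at the root is at least

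$$
c^2e^{-2c}\,\mathbb E[1_{\mathcal A_\epsilon}Z_{t,\epsilon}]\ge c^2e^{-2c}\,\frac{c_2K}{2t}.
$$

Since $K$ is arbitrary, this contradicts step 2 and mass transport. Hence (L) holds, and Proposition 5 is proved. ∎

## Appendix C: Proof of Theorem 4

### 1. Large connectivity

Fix $z$ in the upper half-plane. The sum in (A1) has mean $\mathbb EG_{oo}$ and variance at most $3/(c\epsilon^2)$. As $c\to\infty$, $G_{oo}$ therefore converges in probability to the semicircle transform $g$, which solves $g=-1/(z+g)$.

Put $\sigma=\operatorname{Im}(-1/G_{oo})$. It obeys $\sigma=\epsilon+\sum_yJ_{oy}^2|\Gamma_{oy}|^2\sigma(T_{oy})$. Let $m$ be a $\delta$-quantile of $\sigma$, and set

$$
X=\sum_yJ_{oy}^2\min(|\Gamma_{oy}|^2,L^2)\,1_{\{\sigma(T_{oy})\ge m\}}.
$$

Then $\sigma>mX$, so $\mathbb P(X<1)\ge\delta$. Also $\operatorname{Var}X\le3L^4/c$ and $\mathbb EX\ge\mathbb E\min(|G_{oo}|^2,L^2)-\delta L^2$. Chebyshev's inequality with $\delta=c^{-1/3}$ gives, uniformly in $z$,

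$$
\mathbb E\min(|G_{oo}|^2,L^2)\le1+3L^2c^{-1/3}.
$$

The analytic function $F=G_{oo}/(1-iG_{oo}/L)$ satisfies

$$
|F|\le\min(|G_{oo}|,L),\qquad\operatorname{Im}F\le\operatorname{Im}G_{oo}+|F|^2/L .
$$

Its mean is bounded and converges pointwise to $g/(1-ig/L)$, so the boundary values converge weak-*. Consequently

$$
\liminf_{c\to\infty}\ \pi\!\int_{-2}^2\rho\,dE\ge\int_{-2}^2\operatorname{Im}\frac g{1-ig/L}\,dE-\frac4L .
$$

The right side tends to $\pi$ as $L\to\infty$. Since $\int\rho\le1$, part (a) follows.

### 2. High frequencies

Fix $0<s<\min(1,\gamma)$ and let $\Lambda_r=\mathbb E\sum_{|x|=r}|G_{ox}|^s$. Constants $K$ may depend on $s$, $c$ and the sensor law. Averaging (A5) over $t$ gives $\Lambda_0\le K|z|^{-s}$. For a Gaussian weight,

$$
\sup_{u\in\mathbb C}\mathbb E\big[|J|^s|1-uJ^2|^{-s}\big]<\infty,
$$

so (A1)–(A3) give $\Lambda_r\le K\Lambda_0\Lambda_{r-1}$. For $|E|$ above some $E_\gamma\ge2$, we conclude that

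$$
\sup_\epsilon\mathbb E\sum_x|G_{ox}|^s<\infty. \tag{C1}
$$

Since $(h_o^\epsilon/\epsilon)^{s/2}\le\sum_x|G_{ox}|^s$, this implies $\rho(E)=0$.

At finite $N$, Cauchy–Schwarz with the trial vector $Ge_i$ gives

$$
R_{ii}\ge\frac{|G_{ii}|^2}{1+\sum_a|v_a^TGe_i|^2}.
$$

Given $J$, the denominator exceeds two with probability at most

$$
\alpha N\,\mathbb E_v\min(1,|v^TGe_i|^2)\le K\alpha\sum_j\min(1,|G_{ji}|^2).
$$

Passing to the tree, we obtain

$$
\liminf_N\frac1N\,\mathbb E\sum_{i\in\mathcal G}\epsilon R_{ii}\ge\frac\epsilon2\,\mathbb E\Big[1_\infty|G_{oo}|^2\Big(1-K\alpha\sum_x|G_{ox}|^s\Big)_+\Big]. \tag{C2}
$$

Consider a root with exactly two branches. One is a leaf, with weight $J$. The other is infinite, with root $y$, Green's function $G'$ and weight $J'$, and satisfies

$$
\sum_x|G'_{yx}|^s\le L,\qquad|J'|\le L^{-1/s}.
$$

For large $L$, (C1) shows that this event has probability bounded below uniformly in $\epsilon$. On it we have $|J'^2G'_{yy}|\le1$, $J'^2\operatorname{Im}G'_{yy}\le\epsilon$ and $\sum_x|G_{ox}|^s\le2\epsilon^{-s}$. Furthermore,

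$$
-1/G_{oo}=z+J'^2G'_{yy}-J^2/z .
$$

The real part vanishes at a value of $J^2$ in $[|z|^2/2,\,3|z|^2/2]$. With probability of order $\epsilon$, the variable $J^2$ lies within $\epsilon$ of this value, and then $|G_{oo}|$ is of order $1/\epsilon$.

Since $\alpha\epsilon^{-s}\to0$, the right side of (C2) stays bounded away from zero. The prior power $\mathbb E1_\infty h_o^\epsilon$ is bounded by (A6), which proves (b). ∎
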